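# Polynomial-Time Recovery of Completely Perturbed Low-Rank Matrices under the Restricted p-Isometry Property, with Matching Low-Degree Lower Bounds at High Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $0<p<1$. We study the recovery of an $n\times n$ matrix of rank $r$ when the noise and the perturbation of the measurement operator are bounded in the $\ell_p$ quasi-norm. Under the restricted $p$-isometry property (p-RIP) of order $C_pr$, Schatten $p$-minimization amplifies the total noise by a constant, but it is nonconvex. Under the same hypothesis we give a polynomial-time algorithm that amplifies it by $O((n/r)^{(1-p)/p})$. For a Gaussian operator with enough measurements, the algorithm tolerates restricted perturbations of order $(r/n)^{(1-p)/(2-p)}$. We prove that both bounds are optimal up to constants against polynomial estimators of degree $\ell$ whenever $\ell^{13/2}\sqrt n\le r\le c_pn$. These lower bounds hold however many measurements are taken. They concern low-degree estimators only, and for smaller ranks they do not match the upper bounds.

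**Keywords:** Low-Rank Matrix Recovery, Complete Perturbation, Restricted p-Isometry Property, Schatten p-Minimization, Low-Degree Lower Bound

## 1. Introduction

Low-rank matrix recovery asks for a matrix $X\in\mathbb R^{n\times n}$ of rank at most $r$, given linear measurements [1]
$$b=\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)^T .$$
In practice neither $b$ nor $\mathcal A$ is known exactly. In the completely perturbed model of Herman and Strohmer [2], carried over to matrices in [3], the decoder receives
$$\hat b=\mathcal A(X)+y,\qquad \hat{\mathcal A}=\mathcal A+\Phi .\tag{1}$$

Nonconvex recovery is commonly analyzed through the p-RIP, introduced for vectors in [4] and for matrices in [5]. Sun, Wang and Zhu [6] combined it with model (1), bounding $\Phi$ in the $\ell_p$ quasi-norm on low-rank matrices. Their theorems also place the residual $\hat b-\hat{\mathcal A}(X)$ in an $\ell_2$ ball. An $\ell_p$ bound on $\Phi$ gives no dimension-free control of that radius, so we measure the residual in $\ell_p$ as well. Put $|v|_p=(m^{-1}\sum_i|v_i|^p)^{1/p}$, and let $\|Z\|_{S_p}$ be the Schatten quasi-norm. The program is then
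$$\min_Z\|Z\|_{S_p}\quad\text{s.t.}\quad|\hat b-\hat{\mathcal A}(Z)|_p\le\nu .\tag{2}$$

Program (2) is stable, but its objective and its constraint are both nonconvex. Replacing the $\ell_p$ ball by the smallest $\ell_1$ ball containing it inflates the radius by $m^{(1-p)/p}$. This paper asks how much of the stability of (2) can be obtained efficiently.

The closest algorithmic work concerns outliers. Convex methods handle outliers confined to $\hat b$; see for example [7]. Li et al. [8] allow a small fraction $\eta$ of the Gaussian matrices $A_i$ to be corrupted too. Under a conditioning assumption they recover a positive semidefinite $X$ from $\tilde O(n^2r^2/\eta)$ samples, and they give statistical query evidence that the quadratic dependence on $n$ is needed. There the computational obstruction disappears with enough samples. For restricted $\ell_p$ perturbations we find an obstruction that persists for arbitrarily large $m$.

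Several ingredients come from earlier work. Our algorithm combines Maurey's change of density [9] with reweighted $\ell_1$ steps in the manner of [10]. Its analysis uses a convexity inequality related to Kalton's results on operators from Schatten classes into $L_p$; see [11]. In the lower bound, rare large values cancel a correlation, as in lower bounds for robust regression [12]. We hide those values in a random subspace containing a low-rank matrix. Related planted-subspace problems are studied in [13] [14].

**Definition 1.1** (p-RIP) An operator $\mathcal A$ has the p-RIP of order $k$ with constant $\delta$ if, for all $Z$ of rank at most $k$,
$$(1-\delta)\|Z\|_F^p\le|\mathcal A(Z)|_p^p\le(1+\delta)\|Z\|_F^p .$$

**Definition 1.2** (Low-degree estimator) An estimator $f(\hat{\mathcal A},\hat b)\in\mathbb R^{n\times n}$ has degree $\ell$ if its entries are polynomials of degree at most $\ell$ in the entries of $\hat{\mathcal A}$. The coefficients may be arbitrary measurable functions of $\hat b$.

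The failure of such estimators at superlogarithmic degree is a standard form of evidence for computational hardness [15]. It is not a proof against all polynomial-time algorithms, and the heuristic has known exceptions [16].

## 2. Symbols and Main Results

Throughout, $0<p<1$ is fixed, and rational when running times are discussed. Positive constants $C,c$ depend only on $p$, and on $\delta$ where it appears. They may change from line to line. We identify $\mathbb R^{n\times n}$ with $\mathbb R^d$, where $d=n^2$. The symbol $\operatorname{av}$ denotes the average over $1\le i\le m$, and $\|\cdot\|_*$ is the nuclear norm. For an operator $\mathcal B$, put
$$\|\mathcal B\|_p=\sup_{Z\ne0}\frac{|\mathcal B(Z)|_p}{\|Z\|_F},\qquad \|\mathcal B\|_p^{(k)}=\sup_{1\le\operatorname{rank}Z\le k}\frac{|\mathcal B(Z)|_p}{\|Z\|_F}.$$

The total noise is any $\nu>0$ with
$$|\hat b-\hat{\mathcal A}(X)|_p\le\nu .\tag{3}$$
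In model (1), this holds when $\nu^p\ge(\|\Phi\|_p^{(r)}\|X\|_F)^p+|y|_p^p$. Also, if $\mathcal A$ has the p-RIP of order $k$ with constant $\delta$, then $\hat{\mathcal A}$ has it with constant $\delta+(\|\Phi\|_p^{(k)})^p$.

A *Gaussian operator* has independent centered Gaussian entries with $p$-th absolute moment $1$. If $m\ge Cnk$, then with probability at least $1-Ce^{-cm}$ it satisfies
$$\text{the p-RIP of order $k$ with constant }\delta,\qquad \|\mathcal A\|_p\le C(1+n/\sqrt m).\tag{4}$$
The first statement is the covering argument of [5]. The second follows from $|v|_p\le|v|_2$ and the bound on the largest singular value [17].

**Theorem 2.1:** There is an integer $t=t(p)$ with the following property. Let $k=tr\le n$, and let $\hat{\mathcal A}$ have the p-RIP of order $k$ with constant $1/2$. Suppose $\operatorname{rank}X\le r$ and (3) holds.

(a) Every solution $X^*$ of (2) satisfies $\|X^*-X\|_F\le C\nu$.

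(b) A deterministic polynomial-time algorithm, given $(\hat{\mathcal A},\hat b,\nu)$, returns $\hat X$ with
$$\|\hat X-X\|_F\le C\|\hat{\mathcal A}\|_p^{2(1-p)/p}\,\nu\le C'(n/r)^{(1-p)/p}\,\nu .\tag{5}$$

From now on $k=tr$. Define
$$\epsilon_*=(r/n)^{(1-p)/(2-p)}.$$

**Theorem 2.2:** Let $k\le n$, and let $\mathcal A$ be Gaussian with $m\ge Cnr$. With probability at least $1-Ce^{-cm}$, the following holds for all $\Phi$ with $\|\Phi\|_p^{(k)}\le\epsilon\le4^{-1/p}$, all $X$ of rank at most $r$, and all $\hat b,\nu$ satisfying (3). Program (2) has error at most $C\nu$, and the algorithm satisfies
$$\|\hat X-X\|_F\le C\big(1+n^2/m+\epsilon^2n/r\big)^{(1-p)/p}\nu .\tag{6}$$
In particular, suppose also that $y=0$, $X\neq0$, $0<\epsilon\le\epsilon_*$ and $m\ge n^2(r/n)^{p/(2-p)}$. Then the choice $\nu=2^{1/p}\epsilon|\hat b|_p$ gives $\|\hat X-X\|_F\le C(\epsilon/\epsilon_*)\|X\|_F$.

**Theorem 2.3:** Let $0<\delta\le1/2$ and $\ell\ge1$. Suppose that
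$$\gamma_0:=\frac rn+\frac{\ell^{13}}r\le c,\qquad m\ge C\gamma_0n^2 .$$
In each case below there is a distribution of $(X,\hat{\mathcal A},\hat b)$, with $\operatorname{rank}X\le r$ and $\|X\|_F=1$, under which every estimator of degree $\ell$ satisfies
$$\mathbb E\|f(\hat{\mathcal A},\hat b)-X\|_F^2\ge1-Cn^{-1/2}.\tag{7}$$
The bounds listed in each case hold with probability at least $1-Ce^{-cn}$.

(a) Let $K$ be any integer with $C\le K\le c/\gamma_0$. The operator $\hat{\mathcal A}$ has the p-RIP of order $k$ with constant $\delta$, and
$$|\hat b-\hat{\mathcal A}(X)|_p\le CK^{-(1-p)/p},\qquad\|\hat{\mathcal A}\|_p\le C(\sqrt K+n/\sqrt m).$$
The same data can be written in the form (1) with $y=0$, where $\mathcal A$ has the same p-RIP and $\|\Phi\|_p\le CK^{-(1-p)/p}$.

(b) The data have the form (1) with $y=0$ and $\mathcal A$ Gaussian and independent of $X$, and
$$\|\Phi\|_p^{(k)}\le C\gamma_0^{(1-p)/(2-p)}.$$

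The estimator $f=0$ has error $1$, so (7) says that essentially nothing is recovered.

When $\ell^{13/2}\sqrt n\le r\le cn$, we have $\gamma_0\le2r/n$. Part (a) with $K\asymp n/r$ then matches the last bound in (5), and for $m\ge n^2$ the other values of $K$ match the first bound. Part (b) matches the threshold $\epsilon_*$ of Theorem 2.2. For example, at $p=1/2$ the optimal amplification is $n/r$ and the Gaussian threshold is $(r/n)^{1/3}$. By contrast, program (2) has constant amplification and tolerates a constant $\epsilon$.

## 3. Proof of Key Results

We first prove seven lemmas. The first four are used for the algorithm and the last three for the lower bound.

**Lemma 3.1:** For every operator $\mathcal B$, every $1\le k\le n$ and every $Z$,
$$|\mathcal B(Z)|_p\le C\|\mathcal B\|_p^{(k)}\big(\|Z\|_F+\|Z\|_*/\sqrt k\big).$$
In particular, $\|\mathcal B\|_p\le C\sqrt{n/k}\,\|\mathcal B\|_p^{(k)}$.

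**Proof of Lemma 3.1** Let $Z=USV^T$ be a singular value decomposition, and let $\Gamma$ be an $n\times k$ standard Gaussian matrix. Put
$$Z'=k^{-1}US^{1/2}\Gamma\Gamma^TS^{1/2}V^T.$$
Then $\operatorname{rank}Z'\le k$, $\mathbb EZ'=Z$, and
$$\mathbb E\|Z'\|_F^2=(1+1/k)\|Z\|_F^2+\|Z\|_*^2/k .$$

Each coordinate $F$ of $\mathcal B(Z')$ is a quadratic polynomial in $\Gamma$. Gaussian hypercontractivity [18] gives $\|F\|_{L_4}\le3\|F\|_{L_2}$. By the Paley–Zygmund inequality, $|F|\ge\|F\|_{L_2}/2$ with probability at least $1/144$. Hence $|\mathbb EF|^p\le288\,\mathbb E|F|^p$. Averaging over the coordinates gives
$$|\mathcal B(Z)|_p^p\le288\,\mathbb E|\mathcal B(Z')|_p^p\le288\big(\|\mathcal B\|_p^{(k)}\big)^p\big(\mathbb E\|Z'\|_F^2\big)^{p/2}.$$
The last assertion follows from $\|Z\|_*\le\sqrt n\|Z\|_F$. ∎

**Lemma 3.2:** There is $t=t(p)$ such that, if $\hat{\mathcal A}$ has the p-RIP of order $k=tr\le n$ with constant $1/2$, then for all $H$,
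$$\|H\|_F\le C|\hat{\mathcal A}(H)|_p+\frac{\|H\|_*}{10\sqrt r}.$$

**Proof of Lemma 3.2** Let $H_k$ be a best rank-$k$ approximation of $H$, and put $T=H-H_k$. Then $\|T\|_F\le\|H\|_*/\sqrt k$, so Lemma 3.1 gives $|\hat{\mathcal A}(T)|_p\le C\|H\|_*/\sqrt k$. Therefore
$$\|H\|_F^p\le2|\hat{\mathcal A}(H_k)|_p^p+\|T\|_F^p\le2|\hat{\mathcal A}(H)|_p^p+C\big(\|H\|_*/\sqrt k\big)^p .$$
Take $p$-th roots and choose $t$ large. ∎

**Lemma 3.3:** Let $\operatorname{rank}X\le r$.

(i) If $\|X+H\|_{S_p}\le\|X\|_{S_p}$, then $\|H\|_*\le5\sqrt r\|H\|_F$.

(ii) If $\|X+H\|_*\le\|X\|_*+\xi$, then $\|H\|_*\le3\sqrt r\|H\|_F+\xi$.

**Proof of Lemma 3.3** We use the decomposition of [1]. Let $P,Q$ project onto the column and row spaces of $X$. Put $H''=(I-P)H(I-Q)$ and $H'=H-H''$. Then $\operatorname{rank}H'\le2r$, and both parts have Frobenius norm at most $\|H\|_F$. For $s\in\{p,1\}$, the subadditivity of $\|\cdot\|_{S_s}^s$ gives
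$$\|X+H\|_{S_s}^s\ge\|X\|_{S_s}^s+\|H''\|_{S_s}^s-\|H'\|_{S_s}^s .$$

In case (ii), this yields $\|H\|_*\le2\|H'\|_*+\xi\le2\sqrt{2r}\|H\|_F+\xi$.

In case (i), it yields $\|H''\|_{S_p}\le\|H'\|_{S_p}\le(2r)^{1/p-1/2}\|H\|_F$. The singular values of $H''$ after the first $2r$ therefore sum to at most
$$(2r)^{1-1/p}\|H''\|_{S_p}\le\sqrt{2r}\|H\|_F.$$
The sum of the first $2r$ obeys the same bound, and so does $\|H'\|_*$. Finally, $3\sqrt2<5$. ∎

The next lemma is a form of Maurey's factorization theorem [9].

**Lemma 3.4:** Let $\mathcal G=\{g\in\mathbb R^m:g_i\ge1,\ \operatorname{av}g\le2\}$, and put
$$M(g)=\max_{\|Z\|_F=1}\operatorname{av}\big(g_i^{1-2/p}\langle\hat A_i,Z\rangle^2\big).$$
Then $M$ is convex and $\min_{\mathcal G}M\le C\|\hat{\mathcal A}\|_p^2$.

**Proof of Lemma 3.4** Convexity follows from $1-2/p<0$.

Let $\Sigma$ be a positive semidefinite operator on $\mathbb R^d$ with trace $1$. Put $a_i=\langle\hat A_i,\Sigma\hat A_i\rangle$ and $s=\operatorname{av}a_i^{p/2}$. For $Z\sim N(0,\Sigma)$,
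$$cs\le\mathbb E|\hat{\mathcal A}(Z)|_p^p\le\|\hat{\mathcal A}\|_p^p .$$
If $s>0$, the vector $g_i=1+a_i^{p/2}/s$ lies in $\mathcal G$ and satisfies
$$\operatorname{av}(g_i^{1-2/p}a_i)\le s^{2/p}\le C\|\hat{\mathcal A}\|_p^2.$$
If $s=0$, any $g$ satisfies this bound.

The left side is convex in $g$ and linear in $\Sigma$, and both variables range over compact convex sets. By the minimax theorem, a single $g$ works for all $\Sigma$. ∎

For the lower bound we need harmonic analysis on the orthogonal group. Let $\mathbb E_0$ and $\|\cdot\|_{L_s}$ refer to Haar measure on $O(d)$. Let $h_j\le d^j$ be the dimension of the space of spherical harmonics of degree $j$ on $S^{d-1}$. Let $P_j$ be the corresponding Gegenbauer polynomial, normalized by $P_j(1)=1$. We use two classical identities [19]:
$$(2j+d-2)\rho P_j(\rho)=(j+d-2)P_{j+1}(\rho)+jP_{j-1}(\rho),\tag{8}$$
$$P_j(\langle x,x'\rangle)=\lambda_j\langle\pi_jx^{\otimes j},\pi_jx'^{\otimes j}\rangle .\tag{9}$$
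Here $x,x'$ are unit vectors, $\pi_j$ is the orthogonal projection onto traceless symmetric tensors, and $\lambda_j$ is the leading coefficient of $P_j$. By (8), $0<\lambda_j\le2^j$.

**Lemma 3.5:** Let $F$ be a polynomial of degree at most $D\le d-2$ in the entries of $O\in O(d)$. Let $x,x',X,X'$ be unit vectors. Then:

(i) $\mathbb E_0[F\mid OX=x]=\sum_{j\le D}h_j\,\mathbb E_0\big[F(O)P_j(\langle x,OX\rangle)\big]$.

(ii) $\mathbb E_0\big[P_i(\langle x,OX\rangle)P_j(\langle x',OX'\rangle)\big]=\mathbf 1_{i=j}\,P_j(\langle x,x'\rangle)P_j(\langle X,X'\rangle)/h_j$.

(iii) $\|F\|_{L_s}\le\sqrt2\,(s-1)^{2D}\|F\|_{L_2}$ for $s\ge2$.

**Proof of Lemma 3.5** (i) Given $OX=x$, we have $O=xX^T+O'$, where $O'$ is a Haar isometry from $X^\perp$ to $x^\perp$. The odd moments of $O'$ vanish. By the Weingarten formula [20], its moments of order $2i$ are linear combinations of products of $i$ entries of $I-xx^T$ and $i$ entries of $I-XX^T$. The coefficients do not depend on $x$.

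Thus $\mathbb E_0[F\mid OX=x]$ is a polynomial of degree at most $D$ in $x$. The kernel $\sum_{j\le D}h_jP_j$ reproduces such polynomials on the sphere, and $OX$ is uniform on the sphere. This proves (i).

(ii) This is Schur orthogonality for the representations on spherical harmonics.

(iii) Give $SO(d)$ the metric in which the matrices $e_ae_b^T-e_be_a^T$, $a<b$, are orthonormal. Its Ricci curvature is $(d-2)/2$. By the Bakry–Émery and Gross theorems [18], $e^{\tau\Delta}$ is a contraction from $L_2$ to $L_s$ when $e^{(d-2)\tau}=s-1$.

The Laplacian preserves polynomials of degree at most $D$. On them, the eigenvalues of $-\Delta$ are at most $D(d+D-2)\le2D(d-2)$, the Casimir bound for tensor powers of order at most $D$. Writing $F=e^{\tau\Delta}(e^{-\tau\Delta}F)$ proves (iii) on $SO(d)$ without the factor $\sqrt2$. Apply this to both components of $O(d)$. ∎

We now define a planted model. Let $K\ge2$ divide $N$, put $\gamma=N/n^2$, and assume
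$$nk\le N\le n^2/16,\qquad K\le1/\gamma,\qquad r\gamma\ge1 .\tag{10}$$
Then $N\ge\max(nr,n^2/r)\ge n^{3/2}$. Consequently $K\le\sqrt n\le\sqrt N$ and $N/K\ge n$. The model has three parts.

1. Choose a uniformly random $r$-dimensional subspace $U\subset\mathbb R^n$. Choose $X$ uniformly among the matrices of unit Frobenius norm whose columns lie in $U$.
2. Split $\{1,\dots,N\}$ into blocks of size $K$. Independently of $X$ and of the other blocks, mark one uniformly random index in each block. Put $z_j=1-K$ at marked indices and $z_j=1$ elsewhere. Then $\|z\|_2^2=N(K-1)$. Let $x=(z/\|z\|_2,0)\in\mathbb R^d$.
3. Draw $O$ from Haar measure conditioned on $OX=x$.

**Lemma 3.6:** Assume (10), and let $D\ge1$ satisfy $D^{13}\le cr\gamma$. In the planted model, every polynomial map $f:O(d)\to\mathbb R^d$ of degree at most $D$ satisfies
$$\mathbb E\|f(O)-X\|_2^2\ge1-Cn^{-1/2}.$$

**Proof of Lemma 3.6** Primes denote independent copies. Put
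$$\alpha_j=\mathbb EP_j(\langle X,X'\rangle),\qquad\beta_j=\mathbb EP_j(\langle x,x'\rangle).$$
Both are nonnegative by (9).

*Step 1: the coefficients $\alpha_j$.* They vanish for odd $j$ by symmetry, so let $j=2i\ge2$. Given $U$, write $X=\zeta/\|\zeta\|_2$, where $\zeta\sim N(0,\Pi)$ and $\Pi=P_U\otimes I_n$. The radius $\|\zeta\|_2$ is independent of $(U,X)$, and $\mathbb E\|\zeta\|_2^j\ge(rn)^i$. Wick's formula gives
$$\mathbb E[\pi_j\zeta^{\otimes j}\mid U]=(j-1)!!\,\pi_j\Pi^{\otimes i}.$$
The projection $\pi_j$ annihilates every tensor with a factor $I_d$. We may therefore replace $\Pi$ by $\Pi_0=\Pi-(r/n)I_d$. By (9),
$$\alpha_j\le2^jj^j(rn)^{-j}\,\mathbb E\langle\Pi_0,\Pi_0'\rangle^i .$$

Now $\langle\Pi_0,\Pi_0'\rangle=n(\varphi^2-\mathbb E\varphi^2)$, where $\varphi=\|P_UP_{U'}\|_F$ and $\mathbb E\varphi^2=r^2/n$. The variable $\varphi$ is a $1$-Lipschitz function of a Haar matrix in $SO(n)$. Hence $\Pr(|\varphi-\mathbb E\varphi|>s)\le2e^{-cns^2}$ [21]. It follows that
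$$\big(\mathbb E|\varphi^2-\mathbb E\varphi^2|^i\big)^{1/i}\le C(r\sqrt i+i)/n\le Cir/n .$$
Thus, for $0\le j\le2D$,
$$\alpha_j\le u^j,\qquad u=CD^{3/2}/\sqrt{rd}.\tag{11}$$

*Step 2: the coefficients $\beta_j$.* A block contributes $K^2-K$ to $\langle z,z'\rangle$ if its two marks agree, and $-K$ otherwise. These $N/K$ contributions are independent and centered. They are bounded by $K^2$ and have variance at most $K^3$. Bernstein's inequality and $K\le\sqrt N$ give
$$\big(\mathbb E|\langle x,x'\rangle|^j\big)^{1/j}\le C\big(\sqrt{j/N}+jK/N\big)\le Cj/\sqrt N .$$
By (9), $\beta_j\le2^j\|\mathbb Ex^{\otimes j}\|^2=2^j\,\mathbb E\langle x,x'\rangle^j$. Thus, for $0\le j\le2D$,
$$\beta_j\le v^j,\qquad v=CD/\sqrt N .\tag{12}$$
Put $\theta=duv=CD^{5/2}/\sqrt{r\gamma}$. By hypothesis, $D^4\theta$ is as small a constant as we wish.

*Step 3: the second moment of $f$.* Define
$$L_j(O)=h_j\,\mathbb E_{x,X}P_j(\langle x,OX\rangle).$$
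This polynomial has degree at most $j$. By Lemma 3.5(ii), $\|L_j\|_{L_2}^2=h_j\alpha_j\beta_j\le\theta^j$.

Let $F$ be a coordinate of $f$. Apply Lemma 3.5(i) to $F^2$, then Hölder's inequality, then Lemma 3.5(iii):
$$|\mathbb EF^2-\mathbb E_0F^2|\le\sum_{j=1}^{2D}\|F\|_{L_{2+2/D}}^2\|L_j\|_{L_{D+1}}\le C\,\mathbb E_0F^2\sum_{j\ge1}(D^4\theta)^{j/2}\le\tfrac12\mathbb E_0F^2 .$$
Writing $\sigma^2=\mathbb E_0\|f\|_2^2$, we obtain $\mathbb E\|f\|_2^2\ge\sigma^2/2$.

*Step 4: the correlation of $f$ with $X$.* By Lemma 3.5(i), $\mathbb E\langle f,X\rangle=\mathbb E_0\langle f,R\rangle$, where
$$R(O)=\sum_{j\le D}h_j\,\mathbb E_{x,X}\big[X\,P_j(\langle x,OX\rangle)\big].$$
With $\rho=\langle X,X'\rangle$, Lemma 3.5(ii) gives
$$\mathbb E_0\|R\|_2^2=\sum_{j\le D}h_j\beta_j\,\mathbb E[\rho P_j(\rho)].$$
The term $j=0$ vanishes. For $j\ge1$, identity (8) gives $\mathbb E[\rho P_j(\rho)]\le\alpha_{j+1}+(j/d)\alpha_{j-1}$. By (11) and (12),
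$$\mathbb E_0\|R\|_2^2\le\sum_{j\ge1}\big(u\theta^j+jv\theta^{j-1}\big)\le C(u+v)\le\frac{CD^{3/2}}{\sqrt N}\le Cn^{-1/2}.$$
The last inequality uses $D^{13}\le n$ and $N\ge n^{3/2}$. Combining Steps 3 and 4,
$$\mathbb E\|f-X\|_2^2\ge1+\tfrac12\sigma^2-2\sigma\big(\mathbb E_0\|R\|_2^2\big)^{1/2}\ge1-2\,\mathbb E_0\|R\|_2^2 .$$
This proves the lemma. ∎

The last lemma turns the planted model into arbitrarily many perturbed Gaussian measurements.

**Lemma 3.7:** Assume (10) and $m\ge N$. There are a Gaussian operator $\mathcal A$, independent of $X$, and an operator $\hat{\mathcal A}=\mathcal A+\Phi$ with the following properties. Put $b=\mathcal A(X)$.

(i) Conditionally on auxiliary variables that include $b$ and are independent of $(O,X,x)$, the entries of $\hat{\mathcal A}$ are polynomials of degree at most $2$ in $O$.

(ii) With probability at least $1-Ce^{-cn}$,
$$|\Phi(X)|_p\le CK^{-(1-p)/p},\qquad\|\Phi\|_p^{(k)}\le C\big(K^{-(1-p)/p}+\sqrt{K\gamma}\big),\qquad\|\Phi\|_p\le C\sqrt K .$$

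**Proof of Lemma 3.7** We work with variance $1$, since the normalization only multiplies $\mathcal A,\hat{\mathcal A},b$ by a constant.

Let $Y_1,\dots,Y_N$ be the first $N$ rows of $O$, and let $W$ be their span. Then $X\in W$ and $\langle Y_j,X\rangle=z_j/\|z\|_2$. Put $V=W\cap X^\perp$.

Take standard Gaussians $G_i\in\mathbb R^d$ and $b_i\in\mathbb R$, independent of one another and of $(O,X,x)$. Let $j(i)\in\{1,\dots,N\}$ be congruent to $i$ modulo $N$. Each value of $j(i)$ occurs at most $2m/N$ times. Define
$$A_i=P_{X^\perp}G_i+b_iX,\qquad\hat A_i=P_{W^\perp}G_i+b_i\|z\|_2\,Y_{j(i)} .$$
Given $X$, the $A_i$ are independent standard Gaussians, and $\mathcal A(X)=b$. Since $P_{W^\perp}=I-\sum_{j\le N}Y_jY_j^T$ and $\|z\|_2$ is deterministic, (i) holds with the auxiliary variables $(G,b)$.

For any $Z$, writing $w=P_VZ$, we have
$$\Phi(Z)_i=\langle Z,X\rangle\,b_i(z_{j(i)}-1)+b_i\|z\|_2\langle Y_{j(i)},w\rangle-\langle G_i,w\rangle .\tag{13}$$
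We bound the three terms using standard Gaussian estimates [17]. Each estimate fails with probability at most $Ce^{-cn}$.

The first term is supported on the set $J$ of those $i$ for which $j(i)$ is marked. We have $|J|\le2m/K$ and $m/K\ge n$, so $\sum_{i\in J}b_i^2\le4m/K$ with the stated probability. Since $|b_i|^p\le1+b_i^2$, the $|\cdot|_p$ quasi-norm of this term is at most $6^{1/p}K^{1-1/p}\|Z\|_F$.

For the second term, use $|\cdot|_p\le|\cdot|_1$, the Cauchy–Schwarz inequality and $|b|_2\le2$. This gives the bound
$$2\sqrt{NK}\sqrt{2/N}\,\|w\|_2\le3\sqrt K\|w\|_2.$$

The restrictions of the $G_i$ to $V$ form an $m\times(N-1)$ Gaussian matrix. Its norm is at most $3\sqrt m$, so the third term has quasi-norm at most $3\|w\|_2$. Therefore, for all $Z$,
$$|\Phi(Z)|_p\le C\big(K^{1-1/p}\|Z\|_F+\sqrt K\|P_VZ\|_2\big).\tag{14}$$
This proves the first and third bounds of (ii), because $P_VX=0$.

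It remains to bound $\|P_VZ\|_2$ on the set $T$ of unit matrices of rank at most $k$. Given $X$, the space $V$ is a uniformly random $(N-1)$-dimensional subspace of $X^\perp$. Realize it as the row space of $\Gamma P_{X^\perp}$, where $\Gamma$ is an $(N-1)\times d$ standard Gaussian matrix.

Since $N\le d/16$, the $N-1$ singular values of $\Gamma P_{X^\perp}$ are at least $n/3$ with the stated probability. The Gaussian width of $T$ is at most $2\sqrt{nk}\le2\sqrt N$. Chevet's inequality and concentration then give $\sup_T\|\Gamma Z\|_2\le C\sqrt N$. As $X\in T$, every $Z\in T$ satisfies
$$\|P_VZ\|_2\le\frac3n\big(\|\Gamma Z\|_2+\|\Gamma X\|_2\big)\le C\sqrt\gamma .$$
Substitution into (14) completes the proof. ∎

We can now prove the three theorems.

**Proof of Theorem 2.1** Take $t$ from Lemma 3.2.

(a) The matrix $X$ is feasible for (2). Thus $H=X^*-X$ satisfies Lemma 3.3(i) and $|\hat{\mathcal A}(H)|_p^p\le2\nu^p$. Lemma 3.2 gives $\|H\|_F\le C\nu+\frac12\|H\|_F$.

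(b) The algorithm first computes $g^0\in\mathcal G$ with $M(g^0)\le\min_{\mathcal G}M+1$, and sets $\Lambda^2=1+M(g^0)$. By Lemma 3.4 and the p-RIP, $1\le\Lambda\le C\|\hat{\mathcal A}\|_p$. It then sets
$$X_0=0,\qquad E_0=2\big(2|\hat b|_p^p+2\nu^p\big)^{1/p}.$$
The constants $c_1>0$ and $C_1\ge1$ are fixed below. While $E_j>C_1\Lambda^{2(1-p)/p}\nu$, the algorithm repeats the following steps.

1. Put $e'=\hat b-\hat{\mathcal A}(X_j)$ and $g_i=g_i^0+|e'_i|^p/E_j^p$. Define the norm $\|v\|_g=\operatorname{av}(g_i^{1-1/p}|v_i|)$.
2. Approximately solve the convex program
$$\min\|Z\|_*\quad\text{s.t.}\quad\|\hat b-\hat{\mathcal A}(Z)\|_g\le c_1E_j,$$
allowing an error $c_1E_j$ in both the objective and the constraint. Call the result $X_{j+1}$.
3. Put $E_{j+1}=E_j/2$.

The output $\hat X$ is the last iterate. There are at most $1+\log_2(E_0/\nu)$ rounds. Each convex problem is solved to the required accuracy in polynomial time by the ellipsoid method [22].

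Write $H_j=X_j-X$ and $[H]=\|H\|_F+\|H\|_*/\sqrt r$. We prove by induction that $[H_j]\le E_j$. For $j=0$, this follows from $[X]\le2\|X\|_F$ and the p-RIP.

Assume the claim for $j$, and suppose that the algorithm continues. Write $E=E_j$ and $e=\hat b-\hat{\mathcal A}(X)=e'+\hat{\mathcal A}(H_j)$. Since $\nu\le E$, Lemma 3.1 gives $|e'|_p\le CE$. Hence $\operatorname{av}g\le C$. By Hölder's inequality, every $v$ satisfies
$$|v|_p^p\le\|v\|_g^p(\operatorname{av}g)^{1-p}\le C\|v\|_g^p .\tag{15}$$

We next show that $X$ is feasible in step 2. The exponent $1-2/p$ is negative, and $g$ dominates each of its two summands. Therefore
$$\operatorname{av}\big(g_i^{1-2/p}e_i'^2\big)\le E^{2-p}|e'|_p^p\le CE^2,\qquad\operatorname{av}\big(g_i^{1-2/p}\hat{\mathcal A}(H_j)_i^2\big)\le\Lambda^2E^2 .$$
It follows that $\operatorname{av}(g_i^{1-2/p}e_i^2)\le C\Lambda^2E^2$. A second use of Hölder's inequality gives
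$$\|e\|_g\le\big(\operatorname{av}|e_i|^p\big)^{\frac1{2-p}}\big(\operatorname{av}g_i^{1-2/p}e_i^2\big)^{\frac{1-p}{2-p}}\le CE\left(\frac{\Lambda^{2(1-p)/p}\nu}{E}\right)^{\frac p{2-p}}\le CC_1^{-\frac p{2-p}}E .$$
The constants denoted by $C$ do not depend on $c_1$ or $C_1$. Given $c_1$, choose $C_1$ so that the right side is at most $c_1E$.

Then $X$ is feasible, so
$$\|X_{j+1}\|_*\le\|X\|_*+c_1E,\qquad\|\hat{\mathcal A}(H_{j+1})\|_g\le3c_1E.$$
Lemma 3.2, Lemma 3.3(ii) and (15) now give $[H_{j+1}]\le Cc_1E$. Choosing $c_1$ small makes this at most $E/2$, which completes the induction.

The stopping rule gives the first inequality in (5). The second follows from Lemma 3.1. ∎

**Proof of Theorem 2.2** Work on the event (4) with $\delta=1/4$. Then $\hat{\mathcal A}$ has the p-RIP with constant $1/2$. By Lemma 3.1,
$$\|\hat{\mathcal A}\|_p\le C\big(1+n/\sqrt m+\epsilon\sqrt{n/r}\big).$$
Theorem 2.1 gives the bound for program (2) and the bound (6).

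If $y=0$, the p-RIP of $\mathcal A$ shows that $\epsilon\|X\|_F\le2^{1/p}\epsilon|\hat b|_p\le C\epsilon\|X\|_F$. The stated $\nu$ therefore satisfies (3). Under the assumptions on $m$ and $\epsilon$, both $n^2/m$ and $\epsilon^2n/r$ are at most $(n/r)^{p/(2-p)}$. The factor multiplying $\nu$ in (6) is then at most $C/\epsilon_*$. ∎

**Proof of Theorem 2.3** Fix a large constant $C_0\ge t$. Given an integer $2\le K\le1/(2C_0\gamma_0)$, let $N$ be the least multiple of $K$ that is at least $C_0\gamma_0n^2$. Then $C_0\gamma_0\le\gamma\le2C_0\gamma_0$. The hypotheses give (10), $m\ge N$, and $(2\ell)^{13}\le cr\gamma$ with the constant of Lemma 3.6.

Take the instance of Lemma 3.7, with $\hat b=b$. Conditionally on $(G,b)$, an estimator of degree $\ell$ is a polynomial of degree at most $2\ell$ in $O$, and $(O,X)$ still follows the planted model. Lemma 3.6 therefore gives (7).

For (b), choose $K=\lceil\gamma_0^{-p/(2-p)}\rceil$. This is admissible because $p/(2-p)<1$ and $\gamma_0$ is small. Both $K^{-(1-p)/p}$ and $\sqrt{K\gamma}$ are at most $C\gamma_0^{(1-p)/(2-p)}$. Lemma 3.7(ii) gives the claim.

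For (a), let $K$ be large and $K\gamma_0$ small. Lemma 3.7(ii) then gives $(\|\Phi\|_p^{(k)})^p\le\delta/3$. By (4), $\mathcal A$ has the p-RIP with constant $\delta/3$, so $\hat{\mathcal A}$ has it with constant $2\delta/3$. The bounds on $\hat b-\hat{\mathcal A}(X)=-\Phi(X)$ and on $\|\hat{\mathcal A}\|_p$ follow from Lemma 3.7(ii) and (4).

For the last assertion, put
$$\Phi'(Z)=\langle Z,X\rangle\,\Phi(X),\qquad\mathcal A'=\hat{\mathcal A}-\Phi'.$$
Then $\hat b=\mathcal A'(X)$ and $\|\Phi'\|_p=|\Phi(X)|_p\le CK^{-(1-p)/p}$. Since $|\Phi(X)|_p^p\le\delta/3$, the operator $\mathcal A'$ has the p-RIP with constant $\delta$. ∎

## 4. Conclusion

For $p<1$, the p-RIP makes completely perturbed recovery stable. We have shown that a polynomial-time algorithm retains this stability up to a factor of order $(n/r)^{(1-p)/p}$. With enough Gaussian measurements, it tolerates restricted perturbations of order $(r/n)^{(1-p)/(2-p)}$. For $\ell^{13/2}\sqrt n\le r\le cn$, estimators of degree $\ell$ cannot improve either bound by more than a constant factor, whatever the number of measurements.

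Two questions remain open. For smaller ranks our lower bounds have $\ell^{13}/r$ in place of $r/n$, and they say nothing about bounded rank. We have also not derived the hardness from a worst-case complexity assumption.
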